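# Which densities does a Pólya tree posterior recover in the supremum norm?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Castillo (2017) proved that a suitably tuned Pólya tree posterior contracts in the supremum norm at the minimax rate $(\log n/n)^{\alpha/(2\alpha+1)}$ if the true density $f_0$ is $\alpha$-Hölder, $\alpha\le1$, and bounded away from zero. We replace these assumptions by a necessary and sufficient condition. For every $\alpha>0$ and every density $f_0$, this rate holds if and only if $f_0^{(\alpha+1)/(2\alpha+1)}$ is $\alpha$-Hölder in the dyadic sense. No other level-dependent choice of parameters attains the rate at any further density. We deduce the best exponent that a fixed dyadic Pólya tree can achieve over all Hölder densities, which is smaller than the minimax one, and we confirm the conjectured saturation at regularity one. Finally, we show that a single untruncated spike-and-slab tree attains the rate, for every $\alpha$, exactly when $f_0^{\alpha+1}$ is dyadically $\alpha$-Hölder.

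## 1 Introduction

A Pólya tree distributes mass along a sequence of nested partitions by means of independent Beta variables [8, 12, 13]. Its posterior is explicit, and for rapidly increasing parameters its draws have densities. We refer to [9, Chapter 3] for background.

The first contraction rates for these priors are due to Castillo [3]. He considered Beta parameters of order $l2^{2l\alpha}$ at depth $l$ and obtained the minimax supremum-norm rate at $\alpha$-Hölder densities, $\alpha\le1$, that are bounded away from zero. An attractive feature of this prior is that it does not depend on the sample size. He remarked that the positivity assumption could be weakened, and he conjectured that the same prior is suboptimal for $\alpha>1$.

Later work changed the prior. Castillo and Mismer [4] obtained the minimax rate adaptively in $\alpha\le1$ with spike-and-slab trees. Their trees are truncated at a depth depending on $n$, and a tuning constant must be large in terms of the upper and lower bounds on $f_0$. Castillo and Randrianarisoa [5] proved adaptation up to a logarithmic factor for optional Pólya trees. Naulet [14] treated spike-and-slab wavelet priors on the log-density, following the white noise results of [10]. The three density results [4, 5, 14] all assume that $f_0$ is bounded away from zero. In Hellinger and $L^1$ distances, Randrianarisoa [16] reached higher regularities with ensembles of shifted trees.

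Here we return to the prior of [3] and determine, with no assumption on $f_0$, the set of densities at which it attains a given rate. Sets of this kind are called maxisets [7]. They have been computed for thresholding rules in density estimation [1], for Bayes rules in sequence models [17], and for kernel estimators in the supremum norm [2]. In the last case the answer is a Hölder-type space. For a Pólya tree it is a Hölder condition on a *power* of the density. The same turns out to be true of a spike-and-slab tree, with a different power.

We borrow from maxiset theory the device of matching the sample size to the scale under study. That low-density regions call for a different amount of smoothing is familiar from kernel estimation [15]. For earlier lower bounds on posterior rates, in the case of Gaussian priors, see [6].

### 1.1 Definition

Let $\mathcal I_l$ be the partition of $[0,1)$ into half-open intervals of length $2^{-l}$, and let $I^-,I^+$ be the two halves of a dyadic interval $I$. Variables $Y_I\in[0,1]$ define masses by
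$$P([0,1))=1,\qquad P(I^-)=Y_IP(I),\qquad P(I^+)=(1-Y_I)P(I).$$
In a *Pólya tree* the $Y_I$ are independent and $Y_I\sim\mathrm{Beta}(a_{I^-},a_{I^+})$. Throughout, the parameters are positive numbers that do not depend on $n$.

The tree is *homogeneous* if $a_I=a_l$ for all $I\in\mathcal I_l$, which is the standing assumption of [3]. For $\delta>0$, we write $\Pi_\delta$ for a homogeneous tree such that
$$(a_l)_{l\ge1}\text{ is nondecreasing},\qquad a_l\asymp l\,2^{2l\delta}.\tag{1}$$
This includes the choice $a_l=(l2^{2l\delta})\vee8$ of [3].

Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample from a law $P_0$ with density $f_0$, and let $N_I$ be the number of observations in $I$. The posterior is the Pólya tree with parameters $a_I+N_I$ [8, 12]. We write $\mathbb P_n$ for the joint law of $X$ and a posterior draw, so that $\mathbb P_n(\cdot)=E_{f_0}\Pi[\,\cdot\mid X]$.

If $f$ is the density of $P$, the essential supremum norm satisfies
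$$\|f-f_0\|_\infty=\sup_I\frac{|P(I)-P_0(I)|}{|I|},$$
where $I$ ranges over dyadic intervals. We use the right-hand side as the definition in general. It is infinite when $P$ has no density.

A prior *contracts at $f_0$ at rate $r_n$* if $\mathbb P_n(\|f-f_0\|_\infty>M_nr_n)\to0$ for every $M_n\to\infty$. By a diagonal argument, there is then a constant $M$ such that
$$\mathbb P_n(\|f-f_0\|_\infty\le Mr_n)\ge3/4\quad\text{for all large }n.\tag{2}$$

### 1.2 Function spaces and rates

For $s>0$, the *dyadic Hölder class* $\mathcal D^s$ consists of the measurable functions $g$ with
$$[g]_s:=\sup_I|I|^{-s}\Big(\operatorname*{ess\,sup}_Ig-\operatorname*{ess\,inf}_Ig\Big)<\infty.$$
Equivalently, the Haar coefficients of $g$ at level $l$ are $O(2^{-l(s+1/2)})$. For $s\le1$, $\mathcal D^s$ contains the usual Hölder class $\mathcal C^s$. For $s>1$ it still contains all dyadic histograms, but its only continuous elements are constants: chaining over $\mathcal I_l$ bounds the oscillation of a continuous $g$ by $2^{l(1-s)}[g]_s$.

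For a density $f_0$, the condition $f_0^\theta\in\mathcal D^s$ becomes weaker as $\theta>0$ increases. It does not depend on $\theta$ if $f_0$ is bounded away from zero.

We set
$$\eta_n=\frac{\log n}{n},\qquad \varepsilon^*_{n,\alpha}=\eta_n^{\alpha/(2\alpha+1)}.$$
The second sequence is the minimax supremum-norm rate over $\alpha$-Hölder balls of densities [11].

### 1.3 Outline

Section 2 states the results, first for $\Pi_\delta$, then for arbitrary Pólya trees, and then for the spike-and-slab tree. The three theorems are proved in Section 3. Section 4 contains the remaining proofs and two lemmas on Beta variables.

## 2 Main results

### 2.1 Posterior convergence rates

**Theorem 1.** *Let $\delta,\gamma>0$ and let $f_0$ be any density on $[0,1)$. Then $\Pi_\delta$ contracts at $f_0$ at rate $\eta_n^\gamma$ if and only if*
$$\gamma\le\frac{\delta}{2\delta+1}\qquad\text{and}\qquad f_0^{1-\gamma}\in\mathcal D^{\gamma(2\delta+1)}.\tag{3}$$
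*In particular, for every $\alpha>0$,*
$$\Pi_\alpha\text{ contracts at }f_0\text{ at rate }\varepsilon^*_{n,\alpha}\iff f_0^{\frac{\alpha+1}{2\alpha+1}}\in\mathcal D^\alpha.$$
*Moreover, if $\gamma\le\delta/(2\delta+1)$ and $R,\lambda>0$, there are $M$ and $n_0$ such that*
$$E_{f_0}\Pi_\delta\big[\|f-f_0\|_\infty>M\eta_n^\gamma\mid X\big]\le n^{-\lambda}$$
*for all $n\ge n_0$ and all densities with $[f_0^{1-\gamma}]_{\gamma(2\delta+1)}\le R$.*

If $f_0\in\mathcal C^\alpha$ is bounded away from zero, then (3) holds with $\gamma=(\alpha\wedge\delta)/(2\delta+1)$. This recovers Theorem 1 and Proposition 1 of [3], with a fixed constant in place of $M_n$. Condition (3) also allows zeros. For example, $\Pi_\alpha$ attains $\varepsilon^*_{n,\alpha}$ whenever $\sqrt{f_0}\in\mathcal C^\alpha$.

The proof also gives the order of the error at every bounded density, whether or not it is a power of $\eta_n$. Let $I_l(x)$ be the interval of $\mathcal I_l$ containing $x$, and define the deterministic density
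$$g_n(x)=\prod_{l\ge1}\frac{2a_l+2nP_0(I_l(x))}{2a_l+nP_0(I_{l-1}(x))}.\tag{4}$$
The product converges uniformly, since its factors are $1+O(n/a_l)$.

**Proposition 1.** *Let $f_0$ be bounded and put $r_n=\|g_n-f_0\|_\infty+\varepsilon^*_{n,\delta}$. Under $\Pi_\delta$ there are $0<c<C<\infty$ such that*
$$\mathbb P_n\big(c\,r_n\le\|f-f_0\|_\infty\le C\,r_n\big)\to1.$$

### 2.2 Other choices of parameters

One might hope to enlarge the class in Theorem 1 by choosing the Beta parameters differently. The next result rules this out.

**Theorem 2.** *Let $\alpha>0$ and let $f_0$ be any density. Each of the following assumptions implies $f_0^{(\alpha+1)/(2\alpha+1)}\in\mathcal D^\alpha$, and hence that $\Pi_\alpha$ contracts at $f_0$ at rate $\varepsilon^*_{n,\alpha}$.*

1. *Some homogeneous Pólya tree, with an arbitrary sequence $(a_l)$, contracts at $f_0$ at rate $\varepsilon^*_{n,\alpha}$.*
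2. *Some Pólya tree, with arbitrary parameters $(a_I)$, contracts at rate $n^{-\alpha/(2\alpha+1)}$ both at $f_0$ and at the uniform density.*

The second assumption involves two densities because a general Pólya tree can be centred at $f_0$.

**Corollary 1** (Hölder densities with zeros)**.** *Let $\beta\in(0,1]$.*

1. *The prior $\Pi_\delta$ contracts at rate $\eta_n^\gamma$ at every density in $\mathcal C^\beta$ if and only if*
$$\gamma\le\frac{\delta}{2\delta+1}\wedge\frac{\beta}{2\delta+1+\beta}.$$
*For $\delta=\beta$, the best exponent is $\beta/(3\beta+1)$.*

2. *The maximum of this exponent over $\delta$ is*
$$\gamma^*(\beta)=\frac{3\beta+1-\sqrt{\beta^2+6\beta+1}}{4\beta}<\frac{\beta}{2\beta+1}.$$
*For $\gamma>\gamma^*(\beta)$, no Pólya tree, homogeneous or not, contracts at rate $n^{-\gamma}$ at every density in $\mathcal C^\beta$.*

Thus the positivity assumption of [3] can be weakened but cannot be dropped. Over Lipschitz densities the minimax exponent is $1/3$, while $\Pi_1$ achieves $1/4$. The best Pólya tree exponent is $1-1/\sqrt2\approx0.293$, attained with $\delta=1/\sqrt2$.

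**Corollary 2** (Saturation)**.** *Let $f_0$ be continuous and nonconstant, and let $\gamma>1/3$. No homogeneous Pólya tree contracts at $f_0$ at rate $\eta_n^\gamma$. No Pólya tree contracts at this rate both at $f_0$ and at the uniform density.*

This proves the conjecture in [3, Section 2.4], at every nonconstant smooth density and for every sequence $(a_l)$.

### 2.3 Adaptation without a lower bound on the density

The loss in Corollary 1 disappears if the splits have an atom at $1/2$. Let $\Pi_S$ be the prior under which the $Y_I$ are independent and, for $I\in\mathcal I_l$, $l\ge0$,
$$Y_I\sim(1-\pi_l)\,\mathrm{Dirac}(1/2)+\pi_l\,\mathrm{Unif}[0,1],\qquad\frac{\pi_l}{1-\pi_l}=e^{-3l}.\tag{5}$$
This is an evenly split Pólya tree in the sense of [9, Section 3.7.4], and an untruncated version of the prior of [4]. Since $\sum_l2^l\pi_l<\infty$, its draws are almost surely histograms.

**Theorem 3.** *For every $\alpha>0$ and every density $f_0$,*
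$$\Pi_S\text{ contracts at }f_0\text{ at rate }\varepsilon^*_{n,\alpha}\iff f_0^{\alpha+1}\in\mathcal D^\alpha.$$
*Moreover, for every $\alpha,R>0$ there is $M$ such that*
$$\sup_{f_0:\,[f_0^{\alpha+1}]_\alpha\le R}E_{f_0}\Pi_S\big[\|f-f_0\|_\infty>M\varepsilon^*_{n,\alpha}\mid X\big]\to0.$$

Compared with [4, Theorem 2], the prior depends neither on $n$ nor on bounds for $f_0$, and the density may vanish. The rate holds on a class strictly larger than that of all $\alpha$-Hölder densities, and this class is exact.

As an illustration, take $f_0(x)=(p+1)x^p$ with $p>0$. This density is Lipschitz if and only if $p\ge1$. The rate $\eta_n^{1/3}$ is attained by $\Pi_1$ if and only if $p\ge3/2$, and by $\Pi_S$ if and only if $p\ge1/2$.

### 2.4 Discussion

*Why a power of $f_0$ appears.* Heuristically, where $f_0\approx t$, the prior $\Pi_\delta$ overrides the data once $a_l\approx nt2^{-l}$. The effective resolution is therefore $h\approx(\eta_n/t)^{1/(2\delta+1)}$, which becomes coarser as $t$ decreases. The bias is at most $\eta_n^\gamma$ when $f_0$ oscillates by at most $t^\gamma h^{\gamma(2\delta+1)}$ at scale $h$. This is the second condition in (3).

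*The power $\alpha+1$ is the largest possible.* Let $\theta>\alpha+1$. Let $l\ge1$ be the first integer such that $t=2^{-l\alpha/\theta}$ satisfies $t2^{-l}\le1/(2n)$, and consider
$$f_0=2\cdot\mathbf 1_{[1/2,1)},\qquad f_1=t\,\mathbf 1_{[0,2^{-l})}+(1-t2^{-l})f_0.$$
Both densities satisfy $[f_i^\theta]_\alpha\le2^\theta$. The laws of the two samples are within $1/2$ in total variation, whereas
$$\|f_1-f_0\|_\infty\ge t\asymp n^{-\alpha/(\alpha+\theta)}\gg\varepsilon^*_{n,\alpha}.$$
So no procedure satisfies the uniform statement of Theorem 3 with $\theta$ in place of $\alpha+1$.

*Other sample spaces.* The proofs of the theorems use only the binary tree. They apply to any nested sequence of bisections into sets of equal reference probability that generates the $\sigma$-field. On $[0,1)^d$, with coordinates bisected in turn, a $\beta$-Hölder function with $\beta\le1$ belongs to $\mathcal D^{\beta/d}$. Hence $\Pi_S$ attains $\eta_n^{\beta/(2\beta+d)}$ at all such densities.

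*Limits of the results.* The negative statements concern the dyadic partition and parameters that do not depend on $n$. Also, none of the priors $\Pi_\delta$ and $\Pi_S$ exploits classical smoothness beyond one. For that purpose one needs constructions such as those of [14, 16].

## 3 Proofs

### 3.1 Preliminaries and notation

Constants implied by $\lesssim$ and $\asymp$ do not depend on $n$, on the level, or on the location. In the upper bounds they depend on $f_0$ only through the stated bounds on $f_0$, and the same is true of the threshold beyond which $n$ is "large". Posterior expectation is denoted by $E_X$.

For a dyadic interval $I$, put
$$t_I=\frac{P_0(I)}{|I|},\qquad d_I=\frac{P_0(I^-)-P_0(I^+)}{P_0(I)},\qquad Z_I=2Y_I-1,$$
with $d_I=0$ if $P_0(I)=0$. The averages of $f_0$ on the halves of $I$ are $t_I(1\pm d_I)$.

When a point $x$ is fixed, we abbreviate
$$I_l=I_l(x),\qquad t_l=t_{I_l},\qquad N_l=N_{I_l},\qquad\nu_l=nP_0(I_l)=n2^{-l}t_l.$$
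Both $N_l$ and $\nu_l$ are nonincreasing in $l$. We write $Q_l\in\{Y_{I_{l-1}},1-Y_{I_{l-1}}\}$ for the share that $I_l$ receives from its parent, so that $P(I_m)=Q_1\cdots Q_m$.

We use three elementary facts. First, $t_I$ lies between the essential extremes of $f_0$ on $I$. Hence $[f_0^\theta]_s\le R$ implies, for almost every $x$,
$$|t_l^\theta-f_0(x)^\theta|\le R2^{-ls}\quad(l\ge0),\qquad f_0(x)^\theta\le1+R.\tag{6}$$

Second,
$$\|f-f_0\|_\infty\le r\quad\Longrightarrow\quad t_I|Z_I-d_I|\le2r\ \text{ for all }I.\tag{7}$$
Indeed, $P(I)Z_I=P(I^-)-P(I^+)$ is within $r|I|$ of $P_0(I)d_I$, and also within $r|I|$ of $P_0(I)Z_I$.

Third, by Bernstein's inequality, with probability at least $1-2^{L+2}e^{-u}$,
$$|N_I-nP_0(I)|\le\sqrt{2unP_0(I)}+u\quad\text{for all }I\text{ of level at most }L.\tag{8}$$

### 3.2 Proof of Theorem 1

**Step 0. Regrouping the product.** By (1),
$$a_{l+1}\lesssim a_l,\qquad\sum_{l\le k}a_l\lesssim a_k,\qquad\sum_{l\ge k}a_l^{-p}\lesssim a_k^{-p}\quad(p=1/2,\,1).$$
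Given $X$, the $Q_l$ are independent $\mathrm{Beta}(A_l,B_l-A_l)$ variables, where
$$A_l=a_l+N_l,\qquad B_l=2a_l+N_{l-1}.$$
Note that $B_{l+1}\ge A_l$.

Let $\bar f(x)=\prod_{l\ge1}2E_XQ_l$, and define
$$h_l(z)=\log\frac{1+z/a_l}{1+z/(2a_{l+1})},\qquad z\ge0.$$
Pairing the numerator of each factor with the denominator of the next gives
$$\bar f(x)=\frac{2a_1}{2a_1+n}\exp\sum_{l\ge1}h_l(N_l),\qquad g_n(x)=\frac{2a_1}{2a_1+n}\exp\sum_{l\ge1}h_l(\nu_l).\tag{9}$$
This form is useful because $h_l$ is almost constant for $z\gg a_l$:
$$0\le h_l'(z)=\frac{2a_{l+1}-a_l}{(a_l+z)(2a_{l+1}+z)}\lesssim\frac{a_l}{(a_l+z)^2}.\tag{10}$$

The same pairing bounds the product of the first $k$ factors in (4) by $2^k(a_k+\nu_k)/n$. The factor of index $l>k$ is at most $1+\nu_k/a_l$. Thus, for every $k\ge1$,
$$g_n(x)\le\frac{2^k(a_k+\nu_k)}{n}\,e^{C\nu_k/a_k}.\tag{11}$$

**Step 1. The term $f-g_n$.** We show that if $f_0\le H$ and $\lambda>0$, then for large $n$
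$$\mathbb P_n\big(\|f-g_n\|_\infty>C\varepsilon^*_{n,\delta}\big)\le n^{-\lambda},\tag{12}$$
where $C$ depends only on $H$, $\lambda$ and the prior.

Put $L=\lceil\delta^{-1}\log_2n\rceil$ and $u=L+(\lambda+1)\log n$. Then $u\asymp L\asymp\log n$ and $2^Le^{-u}\le n^{-\lambda-1}$. We work on the event (8).

For $l>L$, apply Lemma 5(a) to the single variable $Q_l$, with $v=1/a_l$ and with $u+l$ in place of $u$. Outside an event of probability at most $\sum_l2^{l+1}e^{-u-l}\lesssim e^{-u}$, we obtain $|\log(Q_l/E_XQ_l)|\lesssim2^{-l\delta}$ for all $x$ and all $l>L$. The product $\prod_l2Q_l$ then converges uniformly to the density $f$, and
$$\sum_{l>L}\Big|\log\frac{Q_l}{E_XQ_l}\Big|\lesssim\frac1n.\tag{13}$$

Fix $x$. Let $k_0$ be the first $l\ge1$ with $a_l\ge u^2$, and let $k$ be the first $l\ge k_0$ with $a_l\ge\nu_l$. Since $\nu_l\le Hn2^{-l}$, (1) gives
$$2^k\lesssim\eta_n^{-1/(2\delta+1)}.\tag{14}$$
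In particular, $k<L$ and $a_k\le n$ for large $n$. By (11), $g_n(x)\lesssim2^ka_k/n$.

*Case $k=k_0$.* By (8), $N_k\lesssim a_k$. Write
$$f(x)=2^kP(I_k)\cdot\prod_{l>k}2E_XQ_l\cdot\prod_{l>k}\frac{Q_l}{E_XQ_l}.$$
Outside an event of posterior probability $3e^{-u}$, the three factors are bounded as follows.

- The first is $\lesssim2^ka_k/n$, by Lemma 5(b).
- The second is at most $\exp(\sum_{l>k}N_k/a_l)\lesssim1$.
- The third is $\lesssim1$, by (13) and Lemma 5(a) applied to the levels $k<l\le L$ with $v=C/a_k$.

Since $2^{k_0}a_{k_0}$ is bounded by a power of $\log n$, both $f(x)$ and $g_n(x)$ are $o(\varepsilon^*_{n,\delta})$.

*Case $k>k_0$.* For $l<k$ we have $\nu_l\ge\nu_{k-1}>a_{k-1}\gtrsim a_k$. Therefore
$$a_l+\nu_l\gtrsim a_{l\vee k}\ge u^2\qquad(l\ge1).$$
By (8), uniformly in $l\le L$,
$$|N_l-\nu_l|\lesssim\sqrt{u(a_l+\nu_l)}=o(a_l+\nu_l).$$
Now (9) and (10) give
$$\Big|\log\frac{\bar f(x)}{g_n(x)}\Big|\lesssim\sum_{l\le L}\frac{a_l\sqrt u}{a_{l\vee k}^{3/2}}+\sum_{l>L}\frac n{a_l}\lesssim\sqrt{\frac u{a_k}}.$$

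Next, $A_l\gtrsim a_k$ for $l\le L$. Shifting the index of $B_l$, we get
$$\sum_{l\le L}\Big(\frac1{A_l}-\frac1{B_l}\Big)\le\sum_{l<k}\Big(\frac1{A_l}-\frac1{B_{l+1}}\Big)+\sum_{l\ge k}\frac1{a_l}\lesssim\sum_{l<k}\frac{a_l}{a_k^2}+\frac1{a_k}\lesssim\frac1{a_k}.$$
Lemma 5(a) applies with $v=C/a_k$, because $uv\le C/u\to0$. Together with (13), it gives $|\log(f(x)/\bar f(x))|\lesssim\sqrt{u/a_k}$ outside an event of posterior probability $2e^{-u}$. As $u/a_k\to0$, we conclude from (14) that
$$|f(x)-g_n(x)|\lesssim\frac{2^ka_k}{n}\sqrt{\frac u{a_k}}\lesssim\eta_n2^{k(1+\delta)}\lesssim\varepsilon^*_{n,\delta}.$$

The events excluded in the two cases depend on $x$ only through $I_L(x)$. The total excluded probability is thus $\lesssim2^Le^{-u}$, which proves (12).

**Step 2. The term $g_n-f_0$.** Let $0<\gamma<1$, and put $\theta=1-\gamma$, $s=\gamma(2\delta+1)$ and $\rho=\eta_n^\gamma$. We show that
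$$[f_0^\theta]_s\le R\quad\Longrightarrow\quad\|g_n-f_0\|_\infty\lesssim\rho.\tag{15}$$

Fix $x$ satisfying (6). Put $t=f_0(x)$ and $T=t\vee\rho$, and let $m$ be the first level with $2^ma_m\ge nT$. Since $\rho\le T\lesssim1$,
$$m\asymp\log n,\qquad2^ma_m\asymp nT,\qquad2^{-ms}\asymp\rho\,T^{-\gamma}.\tag{16}$$

Suppose first that $t\le\rho$. By (6) and (16), $t_m^\theta\lesssim\rho^\theta$, so $\nu_m\lesssim a_m$. Then (11) gives $g_n(x)\lesssim\rho$, as required.

Suppose now that $t>\rho$, and put $\nu_l^*=nt2^{-l}$. Because $\nu_l^*/2=\nu_{l+1}^*$, the series $\sum_lh_l(\nu_l^*)$ telescopes to $\log(1+nt/(2a_1))$. By (9),
$$g_n(x)=\frac{2a_1+nt}{2a_1+n}\,e^\Delta,\qquad\Delta=\sum_{l\ge1}\big(h_l(\nu_l)-h_l(\nu_l^*)\big).$$
The prefactor is $t+O(1/n)$. Since $\rho/t<1$, it suffices to prove $|\Delta|\lesssim\rho/t$.

Let $j$ be the first $l\ge1$ with $R2^{-ls}\le t^\theta/2$. Then $2^{js}\lesssim t^{-\theta}$, and in particular $j\lesssim\log n$.

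For $l\ge j$, (6) gives $\nu_l\asymp\nu_l^*$ and $|\nu_l-\nu_l^*|\lesssim\nu_l^*t^{-\theta}2^{-ls}$. For $l\le m$, (1) and (16) give $a_l/\nu_l^*\lesssim2^{(l-m)(2\delta+1)}$. Using (10) and $s<2\delta+1$, we obtain
$$\sum_{l\ge j}|h_l(\nu_l)-h_l(\nu_l^*)|\lesssim t^{-\theta}\sum_{l\ge1}\Big(1\wedge\frac{a_l}{\nu_l^*}\Big)2^{-ls}\lesssim t^{-\theta}2^{-ms}\asymp\frac\rho t.$$

For $l<j$, monotonicity shows that both $\nu_l$ and $\nu_l^*$ are at least $c\nu_j^*$. Integrating (10) over $[c\nu_j^*,\infty)$ yields
$$\sum_{l<j}|h_l(\nu_l)-h_l(\nu_l^*)|\lesssim\frac{a_j}{\nu_j^*}\lesssim\frac{\eta_n2^{js/\gamma}}{t}\lesssim\eta_nt^{-1/\gamma}=\Big(\frac\rho t\Big)^{1/\gamma}\le\frac\rho t.$$
This proves (15).

By (6), (12) and (15), condition (3) is sufficient, and the uniform bound in the theorem holds.

**Step 3. Necessity.** Apply Lemma 1 below with $2^l\asymp\eta_n^{-1/(2\delta+1)}$ and $S=Cl2^{2l\delta}$, for a large constant $C$. For every density $f_0$, we obtain $c>0$ such that
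$$\mathbb P_n\big(\|f-f_0\|_\infty\le c\,\varepsilon^*_{n,\delta}\big)\to0.\tag{17}$$
Contraction at rate $\eta_n^\gamma$ therefore forces $\gamma\le\delta/(2\delta+1)$. Lemma 3 with $q=1$ then gives the second condition in (3). ∎

**Lemma 1.** *For every density $f_0$ there are $c>0$ and $l_0$ with the following property. For any homogeneous Pólya tree, any sample of size $n$, any $l\ge l_0$ and any $S\ge a_{l+1}\vee n2^{-l}\vee l$,*
$$\Pi\big[\|f-f_0\|_\infty\le c\sqrt{l/S}\mid X\big]\le\exp(-c\,2^{l/2}).$$

*Proof.* Let $3b>0$ be the Lebesgue measure of $\{f_0>1/2\}$. We have $t_l\to f_0(x)$ almost everywhere. By Fatou's lemma, for large $l$ at least $2b\,2^l$ intervals $I\in\mathcal I_l$ satisfy $t_I\ge1/2$ and $|d_I|\le1/3$. At most $b2^l$ intervals of $\mathcal I_l$ have $N_I>n2^{-l}/b$. Discard these.

At least $b2^l$ intervals remain. Given $X$, their splits are independent Beta variables with parameter sums at most $(2+1/b)S$. By (7), the event in the statement forces each of these splits to lie within $w=2c\sqrt{l/S}$ of $(1+d_I)/2\in[1/3,2/3]$.

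Choose $c\le b\wedge(1/36)$ so small that $72(2+1/b)Sw^2\le(l/2)\log2$. By Lemma 6, each requirement has probability at most $\exp(-2^{-l/2})$. Multiplying these bounds proves the lemma. ∎

For an arbitrary Pólya tree, put $S_I=a_{I^-}+a_{I^+}$ and $z_I=(a_{I^-}-a_{I^+})/S_I$.

**Lemma 2.** *If $0<nP_0(I)\le S_I/4$ and $\mathbb P_n(\|f-f_0\|_\infty\le r)\ge1/2$, then*
$$|d_I-z_I|\le8S_I^{-1/2}+4r/t_I.$$

*Proof.* The posterior variance of $Z_I$ is at most $1/S_I$, and
$$E_XZ_I-z_I=\frac{U}{S_I+N_I},\qquad U=N_{I^-}-N_{I^+}-z_IN_I.$$
The variable $U$ has mean $nP_0(I)(d_I-z_I)$ and variance at most $4nP_0(I)\le S_I$. Hence
$$\|Z_I-z_I\|_{L^2(\mathbb P_n)}\le2S_I^{-1/2}+|d_I-z_I|/4.$$
With probability at least $3/4$, $|Z_I-z_I|$ is at most twice this bound. That event meets $\{\|f-f_0\|_\infty\le r\}$, so (7) gives
$$|d_I-z_I|\le2r/t_I+4S_I^{-1/2}+|d_I-z_I|/2.\qquad∎$$

**Lemma 3.** *Let $\delta>0$, $0<\gamma\le\delta/(2\delta+1)$ and $q\in\{0,1\}$. Suppose that a Pólya tree satisfies, for some $c,C>0$,*
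$$S_I\ge c\,l^q2^{2l\delta},\qquad|z_I|\le C2^{-l\delta}$$
*for all large $l$ and all $I\in\mathcal I_l$. If it contracts at $f_0$ at rate $((\log n)^q/n)^\gamma$, then $f_0^{1-\gamma}\in\mathcal D^{\gamma(2\delta+1)}$.*

*Proof.* Put $\theta=1-\gamma$ and $s=\gamma(2\delta+1)\le\delta$. By Lemma 4 it suffices to show that, for $I\in\mathcal I_l$ and large $l$,
$$t_I^\theta|d_I|\lesssim(1+t_I^\theta)2^{-ls}.$$
This is immediate if $t_I^\theta\le2^{-ls}$. Otherwise take
$$n=\Big\lfloor\frac{c\,l^q2^{2l\delta}}{4P_0(I)}\Big\rfloor.$$
Since $P_0(I)\le1$, this integer tends to infinity with $l$, uniformly in $I$. The lower bound on $t_I$ gives $\log n\lesssim l$. By (2), Lemma 2 applies with
$$r=M\big((\log n)^q/n\big)^\gamma\lesssim t_I^\gamma2^{-ls}.$$
It gives $|d_I|\lesssim2^{-l\delta}+t_I^{-\theta}2^{-ls}$, which is enough. ∎

### 3.3 Proof of Theorem 2

Put $\gamma=\alpha/(2\alpha+1)<1/2$. In each case we verify the assumptions of Lemma 3 with $\delta=\alpha$.

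**Homogeneous trees.** Here $z_I=0$ and we take $q=1$. We must show that $\liminf_la_{l+1}/(l2^{2l\alpha})>0$. If this fails, then along a subsequence
$$\kappa_l:=\frac{a_{l+1}}{l2^{2l\alpha}}\vee\frac1l\to0.$$
Take $S=\kappa_ll2^{2l\alpha}$ and $n=\lfloor2^lS\rfloor$, so that $\log n\asymp l$. By Lemma 1, with probability tending to one along this subsequence,
$$\|f-f_0\|_\infty>c\,\kappa_l^{-1/2}2^{-l\alpha}.$$
But $\varepsilon^*_{n,\alpha}\asymp\kappa_l^{-\gamma}2^{-l\alpha}$ is of smaller order. This contradicts (2).

**Arbitrary trees.** We take $q=0$, and first consider data from the uniform density. By (2) and (7), for all large $n$ and all $I$,
$$\mathbb P_n\big(|Y_I-1/2|\le Mn^{-\gamma}\big)\ge3/4.$$
Apply Lemma 6 given $X$, use $\exp(-e^{-y})\le e^{-1}+y$ for $y\ge0$, and take expectations. For $I\in\mathcal I_l$ this gives
$$\tfrac34\le e^{-1}+72M^2n^{-2\gamma}(S_I+n2^{-l}).$$
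Hence $S_I\ge c_1n^{2\gamma}-n2^{-l}$ for some $c_1>0$.

Choose $n=\lceil\kappa2^{l(2\alpha+1)}\rceil$. Since $2\gamma<1$, we can fix $\kappa>0$ so small that $c_1n^{2\gamma}\ge5n2^{-l}$ for large $l$. Then
$$S_I\ge4n2^{-l}\ge4\kappa2^{2l\alpha}.$$
Lemma 2, applied to the uniform density with this $n$, gives $|z_I|\lesssim2^{-l\alpha}$. Lemma 3 now applies to $f_0$. ∎

### 3.4 Proof of Theorem 3

The likelihood factorises over the splits, so they are independent under the posterior, as in [4, Theorem 1]. For $I\in\mathcal I_l$, the posterior odds of $Y_I\ne1/2$ are $e^{-3l}F_I$, where
$$F_I=\int_0^1(2y)^{N_{I^-}}(2-2y)^{N_{I^+}}dy=\frac{2^{N_I}}{(N_I+1)\binom{N_I}{N_{I^-}}}.$$
Given $Y_I\ne1/2$, its law is $\mathrm{Beta}(1+N_{I^-},1+N_{I^+})$. There is no difficulty with the infinite tree, because $F_I=1$ when $N_I\le1$, and almost surely this holds for all but finitely many $I$. We call a split *even* if $Y_I=1/2$.

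**Step 1. Posterior masses of intervals.** Put $L=\lceil\log_2n\rceil$ and $u=L+2\log n$. We claim that, with probability tending to one uniformly over all densities $f_0$,
$$|P(I)-P_0(I)|\lesssim\sqrt{P_0(I)\eta_n}+\eta_n\quad\text{for all }I\text{ of level at most }L.\tag{18}$$

For $N_I\ge1$, Hoeffding's inequality gives
$$F_I\ge\frac1{n+1}\exp\frac{(N_{I^-}-N_{I^+})^2}{2N_I}.$$
Suppose $I$ has level at most $L$ and $(N_{I^-}-N_{I^+})^2>6uN_I$. The posterior probability of an even split at $I$ is then at most $(n+1)e^{3L-3u}=(n+1)n^{-6}$. By a union bound, we may assume that every even split at these levels satisfies
$$|N_{I^-}-N_{I^+}|\le\sqrt{6uN_I}.$$
Condition on the data and on such a configuration of even splits. Along a path, call $l\le L$ an *even step* if $Q_l=1/2$. At an even step with $N_{l-1}\ge96u$,
$$\Big|\frac{2N_l}{N_{l-1}}-1\Big|\le\sqrt{\frac{6u}{N_{l-1}}}\le\frac14.\tag{19}$$

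Fix $I_m$ with $m\le L$, and suppose first that $N_m\ge96u$. Write
$$\log\frac{nP(I_m)}{N_m}=\sum_{l=1}^m\log\frac{Q_l}{N_l/N_{l-1}}.$$
By (19), each even step multiplies the count by at most $5/8$. The contributions of the even steps are therefore dominated by a geometric series, with sum $O(\sqrt{u/N_m})$.

At the other steps, $Q_l\sim\mathrm{Beta}(A_l,B_l-A_l)$, now with $A_l=1+N_l$ and $B_l=2+N_{l-1}$. Replacing $N_l/N_{l-1}$ by the mean $A_l/B_l$ at these steps changes the sum by at most $2L/N_m\le2u/N_m$. The terms $1/A_l-1/B_l$ are positive at all steps, and
$$\sum_{l\le m}\Big(\frac1{A_l}-\frac1{B_l}\Big)\le\frac1{A_m}+\sum_{l<m}\Big(\frac1{A_l}-\frac1{B_{l+1}}\Big)\le\frac1{N_m}+\frac L{N_m^2}\le\frac2{N_m}.$$
Lemma 5(a) with $v=2/N_m$ now shows that, outside an event of probability $2e^{-u}$,
$$|nP(I_m)-N_m|\lesssim\sqrt{uN_m}.\tag{20}$$

Suppose next that $N_m<96u$. Let $k\le m$ be the first level with $N_k<96u$. For large $n$ we have $k\ge1$, and (20) gives $nP(I_{k-1})\lesssim N_{k-1}$. If $k$ is an even step, (19) gives $N_{k-1}\le8N_k/3\lesssim u$. Otherwise, Lemma 5(b) gives $Q_k\lesssim u/N_{k-1}$ outside an event of probability $e^{-u}$. In both cases,
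$$nP(I_m)\le nP(I_k)\lesssim u.$$

A union bound gives $|nP(I)-N_I|\lesssim\sqrt{uN_I}+u$ for all $I$ of level at most $L$. Together with (8), this proves (18).

**Step 2. Weak imbalances give even splits.** We show that, for $I\in\mathcal I_l$,
$$nP_0(I)d_I^2\le l\quad\Longrightarrow\quad\mathbb P_n(Y_I\ne1/2)\le e^{-l}.\tag{21}$$

A probability is at most the square root of its odds, so $\Pi_S[Y_I\ne1/2\mid X]\le e^{-3l/2}\sqrt{F_I}$.

Given $N_I=N$, the count $N_{I^-}$ is $\mathrm{Bin}(N,(1+d_I)/2)$. Under $\mathrm{Bin}(N,1/2)$, the variable $F_I$ has mean one, and the likelihood ratio of the first law to the second has second moment $(1+d_I^2)^N$. The Cauchy–Schwarz and Jensen inequalities give
$$E_{f_0}\sqrt{F_I}\le E_{f_0}(1+d_I^2)^{N_I/2}\le\big(1+P_0(I)d_I^2\big)^{n/2}\le e^{l/2}.$$
This proves (21).

**Step 3. Sufficiency.** Let $[f_0^{\alpha+1}]_\alpha\le R$ and put $\rho=\varepsilon^*_{n,\alpha}$, so that $(\eta_n/\rho^2)^\alpha=\rho$. Fix $x$ satisfying (6), and put $t=f_0(x)$ and $T=t\vee\rho$. For a constant $K\ge1$ chosen below, let $m$ be the first integer with
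$$2^m\ge\frac{K\rho^2}{T\eta_n}.$$
Since $\rho\le T\le1+R$, we have $c\log n\le m\le L$ for large $n$, with $c>0$ depending only on $\alpha$. Choose $K$ so that $RK^{-\alpha}\le1/2$ and $2/K\le c$.

For $l\ge m$, (6) gives
$$(t_l\vee t)^\alpha|t_l-t|\le|t_l^{\alpha+1}-t^{\alpha+1}|\le T^\alpha\rho/2.$$
We distinguish two cases.

- If $t>\rho$, then $|t_l-t|\le\rho/2$, and $t_ld_{I_l}^2=(t_{l+1}-t_l)^2/t_l\le2\rho^2/T$.
- If $t\le\rho$, then $|t_l-t|\le\rho$, and $t_ld_{I_l}^2\le t_l\le2\rho=2\rho^2/T$.

In both cases,
$$nP_0(I_l)d_{I_l}^2\le\frac{2n\rho^2}{2^mT}\le\frac{2\log n}{K}\le l\qquad(l\ge m).$$

By (21), outside an event of probability at most $\sum_{l\ge c\log n}2^le^{-l}=o(1)$, the split is even at every interval of level $l\ge c\log n$ with $nP_0(I)d_I^2\le l$. Then $f(x)=2^mP(I_m)$, simultaneously for almost every $x$. By (18),
$$|f(x)-t|\lesssim\sqrt{t_m2^m\eta_n}+2^m\eta_n+|t_m-t|\lesssim\rho,$$
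because $t_m\le2T$ and $2^m\eta_n\le2K\rho^2/T$. All bounds are uniform over the class.

**Step 4. Necessity.** Suppose that $\Pi_S$ contracts at $f_0$ at rate $\varepsilon^*_{n,\alpha}$. By Lemma 4 it suffices to prove $t_I^{\alpha+1}|d_I|\lesssim2^{-l\alpha}$ for $I\in\mathcal I_l$ and large $l$.

We may assume $t_I^{\alpha+1}|d_I|>2^{-l\alpha}$. Since $|d_I|\le1$ and $t_I\le2^l$, this implies $t_I\ge2^{-l}$ and $|d_I|\ge2^{-l(2\alpha+1)}$. Therefore
$$n=\big\lfloor l/(P_0(I)d_I^2)\big\rfloor$$
satisfies $n\ge l$ and $\log n\lesssim l$. By (2) and (21), the events $\{Z_I=0\}$ and $\{\|f-f_0\|_\infty\le M\varepsilon^*_{n,\alpha}\}$ intersect. By (7),
$$t_I|d_I|\le2M\varepsilon^*_{n,\alpha}\lesssim\big(t_Id_I^22^{-l}\big)^{\alpha/(2\alpha+1)}.$$
Raising this to the power $2\alpha+1$ and simplifying gives the required bound. ∎

## 4 Appendix: remaining proofs

### 4.1 Proof of Proposition 1

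By (12), $\|f-f_0\|_\infty$ and $\|g_n-f_0\|_\infty$ differ by at most $C\varepsilon^*_{n,\delta}$, with probability tending to one. This gives the upper bound. It also gives $r_n\le\|f-f_0\|_\infty+(C+1)\varepsilon^*_{n,\delta}$, and the lower bound follows from (17). ∎

### 4.2 Proofs of the corollaries

*Corollary 1.* Let $0<\gamma<1$. If $f_0\in\mathcal C^\beta$, then $f_0^{1-\gamma}\in\mathcal C^{\beta(1-\gamma)}$. For $f_0(x)=(\beta+1)x^\beta$, the intervals $[0,2^{-l})$ show that $f_0^{1-\gamma}\notin\mathcal D^s$ whenever $s>\beta(1-\gamma)$. The second condition in (3) thus holds for all densities in $\mathcal C^\beta$ exactly when $\gamma(2\delta+1)\le\beta(1-\gamma)$. This proves the first part.

The first condition in (3) means that $\gamma<1/2$ and $2\delta+1\ge1/(1-2\gamma)$. So some $\Pi_\delta$ attains the exponent $\gamma$ if and only if
$$\gamma<\tfrac12\qquad\text{and}\qquad\frac{\gamma}{1-2\gamma}\le\beta(1-\gamma).\tag{22}$$
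Solving the quadratic inequality gives $\gamma\le\gamma^*(\beta)$. Condition (22) fails at $\gamma=\beta/(2\beta+1)$, so $\gamma^*(\beta)<\beta/(2\beta+1)$.

Finally, suppose an arbitrary Pólya tree attains $n^{-\gamma}$ throughout $\mathcal C^\beta$ with $\gamma>\gamma^*(\beta)$. We may assume $\gamma<1/2$. Apply the second part of Theorem 2 with $\alpha=\gamma/(1-2\gamma)$ and $f_0(x)=(\beta+1)x^\beta$. This gives (22), a contradiction. ∎

*Corollary 2.* If $\gamma>1/3$, then $\eta_n^\gamma=o(n^{-\alpha/(2\alpha+1)})$ for some $\alpha>1$. Either type of contraction would, by Theorem 2, put a positive power of $f_0$ in $\mathcal D^\alpha$. The continuous elements of this class are constant. ∎

### 4.3 Membership of $\mathcal D^s$

**Lemma 4.** *Let $\theta,s>0$ and let $f_0$ be a density. If $t_I^\theta|d_I|\le C(1+t_I^\theta)2^{-ls}$ for all large $l$ and all $I\in\mathcal I_l$, then $f_0^\theta\in\mathcal D^s$.*

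*Proof.* After enlarging $C$, the assumption holds at every level. Since $|(1+d)^\theta-1|\le C_\theta|d|$ on $[-1,1]$, along every path
$$|t_{l+1}^\theta-t_l^\theta|\le C'(1+t_l^\theta)2^{-ls}.$$
Hence $1+t_l^\theta\le2\prod_{i\ge0}(1+C'2^{-is})<\infty$, and the increments are $O(2^{-ls})$. As $t_l\to f_0(x)$ almost everywhere, summing them gives $|f_0^\theta-t_I^\theta|\lesssim|I|^s$ almost everywhere on $I$. ∎

### 4.4 Lemmas on Beta variables

**Lemma 5.** *Let $Q_i\sim\mathrm{Beta}(A_i,B_i-A_i)$, $1\le i\le m$, be independent, with $0<A_i<B_i$, and let $u\ge1$.*

*(a) Suppose that $v>0$ satisfies $\sum_i(A_i^{-1}-B_i^{-1})\le v$, $\min_iA_i\ge1/v$ and $uv\le1/4$. Then*
$$\Pr\Big(\Big|\sum_i\log\frac{Q_i}{EQ_i}\Big|>6\sqrt{uv}\Big)\le2e^{-u}.$$

*(b) Suppose that $B_{i+1}\ge A_i$ for $i<m$. Then*
$$\Pr\Big(\prod_iQ_i>\frac{e(A_m+u)}{B_1}\Big)\le e^{-u}.$$

*Proof.* (a) Let $p=\lfloor\sqrt{u/v}\rfloor$, so that $1\le p\le\min_iA_i/2$. Put $v_i=A_i^{-1}-B_i^{-1}$. The formulas for Beta moments give
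$$E\Big(\frac{Q_i}{EQ_i}\Big)^{p}=\prod_{r=0}^{p-1}\frac{1+r/A_i}{1+r/B_i}\le e^{p^2v_i},\qquad E\Big(\frac{Q_i}{EQ_i}\Big)^{-p}=\prod_{r=1}^{p}\Big(1+\frac{rv_i}{1-r/A_i}\Big)\le e^{2p^2v_i}.$$
Thus $W=\prod_iQ_i/EQ_i$ satisfies $EW^{\pm p}\le e^{2u}$. By Markov's inequality, $\Pr(|\log W|>3u/p)\le2e^{-u}$. Finally, $3u/p\le6\sqrt{uv}$.

(b) Let $p=\lceil u\rceil$. Then
$$E\Big(\prod_iQ_i\Big)^p=\prod_{r=0}^{p-1}\prod_{i=1}^m\frac{A_i+r}{B_i+r}\le\prod_{r=0}^{p-1}\frac{A_m+r}{B_1+r}\le\Big(\frac{A_m+u}{B_1}\Big)^p,$$
and Markov's inequality gives the claim. ∎

**Lemma 6.** *Let $Y\sim\mathrm{Beta}(A,A')$ with $A,A'>0$ and $A+A'\le S$. For $y\in[1/3,2/3]$ and $0<w\le1/18$,*
$$\Pr(|Y-y|\le w)\le\exp\big(-e^{-72Sw^2}\big).$$

*Proof.* Let $\varphi$ be the density of $Y$. On $[1/6,5/6]$,
$$(\log\varphi)''(z)=-\frac{A-1}{z^2}-\frac{A'-1}{(1-z)^2}\ge-36S.$$
Put $\xi=e^{-72Sw^2}$. For $|z-y|\le w$, the points $z\pm2w$ lie in $[1/6,5/6]$, so
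$$\varphi(z+2w)+\varphi(z-2w)\ge2\sqrt{\varphi(z+2w)\varphi(z-2w)}\ge2\xi\,\varphi(z).$$
Integrating over $|z-y|\le w$ gives $\Pr(|Y-y|>w)\ge2\xi\Pr(|Y-y|\le w)$. The probability in the statement is therefore at most $(1+2\xi)^{-1}$, which is at most $e^{-\xi}$ because $\xi\le1$. ∎
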